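# SHARP RATES FOR INFORMATION COMPOSITION WITH TWO LABELS OR AN UNKNOWN SOURCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite source is seen through several separately encoded views. For one label, the sharp bound on joint information loss in terms of local losses is known to have exponent $1-2^{-d}$ or $1$, computable in polynomial time. We add a second label and allow either label to serve as side information for predicting the other. Every concave rate that can be evaluated in sufficiently small space then occurs, up to constants, for a fixed rational source and deterministic encoders. We determine the possible exponents exactly: they are the numbers in $[0,1]$ that are lower limits of computable rational sequences. The attained exponents are exactly the upper semicomputable ones. Exact composition need not obey any power law, and existence of a power law is $\Sigma^0_2$-complete. The same results hold for approximate conditional-independence implication with an unknown source and unit joint entropy.

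## 1 INTRODUCTION

Consider several views of a source, each with its own encoder. If every encoder loses little information about a label, how much can they lose together? Anonymous (2027) answers this for a fixed finite source and one label. When zero local loss forces zero joint loss, the sharp rate is linear or has exponent $1-2^{-d}$ for an integer depth $d$. We ask how far such a classification can extend.

It stops at one label. Suppose there are two, such as a class and a domain, and some local predictors are told the other label. The source and encoders stay fixed, and every loss is still an excess Bayes log risk. The sharp rate can now be $u^{1/\pi}$, $u\log\log(1/u)$, or $1/\log(1/u)$. The exponents still admit a complete classification, but it is given by computability theory.

A value of either label carries a posterior, and a posterior can store the tape of a machine in its digits. Small conditional losses force the posteriors of the two labels to describe consecutive configurations. Passing back and forth between the labels then runs a computation of unbounded length on a fixed source.

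There are two obstacles. First, merging label values could average different configurations and destroy the computation. We give each label a private sign, and arrange that knowledge of this sign forces the other label to keep configurations apart. Second, a sharp rate requires a computation that is both hard to corrupt and light in probability. We run it at the geometric midpoint between the scale of the local loss and the scale of the whole source.

The second idea also applies when the source is unknown. There it determines the possible exponents in the relaxation problem of Kenig & Suciu (2022).

## 2 RELATED WORK AND COMPARISON

Anonymous (2027) reduces the one-label problem to a single posterior in a finite-dimensional simplex. Two labels lead to a joint law of posteriors, the object studied by Arieli et al. (2021). Our last construction step borrows the crossed pair of fine cells from the former paper's eight-atom example.

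Kenig & Suciu (2022) show that an implication valid on the closed entropy cone holds approximately, with an arbitrarily small multiple of the joint entropy as slack. A linear bound can fail (Kaced & Romashchenko, 2013). It holds when the premises are all functional dependencies (Kenig & Suciu, 2022) or all marginal independences (Kenig, 2021). Sun (2026) obtains the sharp rate $u\log(1/u)$ for a linear rank cone. The entropy region is also known not to be semialgebraic (arXiv:2612.21228). Exact and approximate implication are undecidable (Li, 2023; Yashfe, 2025).

The closest work is that of Chen (2026a;b), who proves that linear information inequalities are undecidable. Chen also characterizes the closed linear images of entropy cones and the optimal linear relaxation factors. The image theorem gives no uniform bound on the joint entropy of its auxiliary variables. The accompanying compact-section theorem imposes its constraints exactly. These statements therefore do not determine the rates at unit joint entropy when every premise may fail. Nor do they treat a fixed source with two auxiliary variables.

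Appendix C is a one-tape version of Chen's simulation by frames, masks, and Markov extension. Chen discounts errors by repeated doubling, an idea also found in Sun (2026) and Mehta et al. (2023). Storing stacks in real numbers is due to Moore (1990) and Siegelmann & Sontag (1995). The new ingredients are the two-label simulation and the balanced schedule of weights.

Our two classes of exponents belong to the hierarchy of Zheng & Weihrauch (2001). Classifications of this kind appear in symbolic dynamics (Hochman & Meyerovitch, 2010; Meyerovitch, 2011).

## 3 THE TWO MODELS AND THEIR MODULI

Information is measured in nats. Constants may depend on the system, but never on the label alphabets or the loss budget.

**Two labels.** Let $X$ have a fixed law $\mu$ on a finite set. The views $X_1,\dots,X_v$ are functions of $X$ that together determine it. Fix encoders $Z_i=f_i(X_i)$ and put $Z=(Z_1,\dots,Z_v)$. Each view is assigned an index $j(i)\in\{0,1\}$ and side information $O_i$, which is either constant or $Y_{1-j(i)}$. A view may be listed more than once. For finite labels with any kernel $P(Y_0,Y_1\mid X)$, define

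$$\delta=\sum_i I(Y_{j(i)};X_i\mid Z_i,O_i),\qquad \Delta=I(Y_0;X\mid Z),\qquad F(u)=\sup\{\Delta:\delta\le u\}.\tag{1}$$

The one-label model is the case $j(i)=0$ with no side information. Mixing two kernels, and recording the selector in both labels, averages both losses. Hence $F$ is concave.

**Unknown source.** Fix a finite list $\Omega$ of variables, a finite set $\Sigma$ of conditional-independence statements, and another statement $\tau$. For an entropy vector $h$, let $h(\tau)$ be the corresponding conditional mutual information, and let $h(\Sigma)$ be the sum over $\Sigma$. A functional dependency $A\to B$ has value $H(B\mid A)$. Define

$$G(u)=\max\{h(\tau):h(\Sigma)\le u,\ h(\Omega)\le1\},\tag{2}$$

where $h$ ranges over limits of entropy vectors of finite laws. These form a convex cone (Zhang & Yeung, 1997), so $G$ is concave.

**Moduli.** A *modulus* is a positive nondecreasing concave function $\omega$ on $(0,1]$. Its *exponent* is

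$$\alpha=\sup\{\beta:\omega(u)=O(u^\beta)\}=\liminf_n\frac{-\log_2\omega(2^{-n})}{n}\in[0,1].$$

The exponent is *attained* if $\omega(u)=O(u^\alpha)$.

Call $\omega$ *constructible* if an algorithm, given $n$ in binary, finds an integer within $O(1)$ of $-\log_2\omega(2^{-n})$ using space $o(n)$. This allows almost exponential space in the input length. Up to constants near zero, examples include $u^\alpha$ for algebraic $\alpha\in(0,1]$, $u^{1/\pi}$, $u\log\log(1/u)$, and $1/\log\log(1/u)$.

## 4 REALIZABLE RATES, EXPONENTS, AND COMPUTATION

**Theorem 1 (two labels suffice).** For every constructible modulus $\omega$, there is a two-label system with rational source masses such that $F(u)\asymp\omega(u)$ on $(0,1]$.

**Theorem 2 (unknown source).** For every constructible modulus $\omega$, there is an implication $\Sigma\Rightarrow\tau$ such that $G(u)\asymp\omega(u)$ on $(0,1]$. Its premises are functional dependencies and marginal independences, and its conclusion is a functional dependency. Rescaled entropy vectors of binary linear laws give the lower bound.

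Both proofs simulate the computation tree of Section 5. Section 6 describes the two-label system, and Appendix B analyzes it. Appendix C treats the unknown source.

**Theorem 3 (classification of exponents).** For $\alpha\in[0,1]$, the following are equivalent.

1. $\alpha$ is the exponent of $F$ for a two-label system with rational source masses.
2. $\alpha$ is the exponent of $G$ for an implication.
3. $\alpha=\liminf_k r_k$ for a computable sequence of rationals.

The equivalence also holds for attained exponents, with $\inf$ in place of $\liminf$. In every case the modulus can be chosen to vanish at $0^+$.

In particular, every computable number in $[0,1]$ is an attained exponent, and some exponents are not computable. At each positive budget, however, the two-label problem remains tractable.

**Proposition 4 (evaluation at a given budget).** For a fixed rational two-label system, $F(u)$ can be approximated within $\varepsilon$ in time polynomial in $1/u$ and $1/\varepsilon$. The algorithm is uniform in the system, although the degree of the polynomial is not.

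Thus Theorem 1 needs some restriction on the complexity of $\omega$.

**Corollary 5 (deciding the rate).** For rational two-label systems, deciding whether $F(0^+)=0$ is $\Pi^0_2$-complete. In both models, existence of a linear bound and existence of a positive exponent are each $\Sigma^0_2$-complete.

For one label and a fixed source, all three questions are decidable in polynomial time (Anonymous, 2027, Theorems 1 and 2). Appendix D proves Theorem 3, Proposition 4, and Corollary 5.

## 5 A BALANCED COMPUTATION TREE

We use one-tape machines. A configuration is a nonempty word with marked first and last cells, and its scanned letter includes the state. A *move* rewrites the scanned letter and then stays, steps left or right, steps onto a newly appended cell, or deletes the last cell and steps left. The initial configuration has one letter, and its state is never used again.

The scanned letter specifies one of the following instructions. All but the first are used only with the head on the first cell.

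| Instruction | Exits | Children at each exit | Factor $\lambda$ |
|---|---|---|---|
| ordinary | 1 | 1 | 1 |
| double | 1 | 1 | 2 |
| halve | 1 | 1 | 1/2 |
| fork | 2 | 1 | 1 |
| choose | 1 | 2 | 1 |
| stop or fail | 0 | – | – |

Each child is obtained by a move. This defines a tree. Write $|z|$ for the length of the configuration at node $z$. The root has weight $W=1$, and each child of $z$ has weight $\lambda_zW(z)$.

Let $A\subseteq\{2,3,\dots\}$ be decidable in space $o(n)$, and put

$$a(n)=|A\cap[1,n]|,\qquad b(n)=n-a(n).$$

The machine runs in stages $n=1,2,\dots$, keeping $n$ in binary. In stage $n$ it doubles if $n\in A$, and then halves if $n$ is even. Its weight is now

$$2^{a(n)-\lfloor n/2\rfloor}=2^{\lceil n/2\rceil-b(n)}.\tag{3}$$

It then forks if $n\in A$ and chooses otherwise. One child begins the next stage. The other erases everything except a binary counter, kept without leading zeros, and counts down:

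- If $n\in A$, it doubles $\lfloor n/2\rfloor$ times and stops, at weight $2^{a(n)}$.
- If $n\notin A$, it halves $\lceil n/2\rceil$ times and fails, at weight $2^{-b(n)}$.

**Lemma 6 (matching bounds on the tree).** No configuration repeats along a path, and the following hold.

(i) Fix $p\in\{1/2,1\}$ and $\kappa\ge1$. Suppose $N\ge0$ is at most $H$ at stop leaves and at most $\varepsilon$ at fail leaves. Suppose also that every exit $o$ of every node $z$ satisfies

$$\lambda_z^pN(z)\le\sum_{z'\text{ at }o}N(z')+\kappa^{|z|}\varepsilon.\tag{4}$$

Then $N(\mathrm{root})\le2^{-pa(n)}H+C2^{pb(n)}\varepsilon$ whenever $a(n)\ge1$.

(ii) For each $n\notin A$, there is a finite rooted subtree $\mathcal S_n$ containing exactly one child at every exit of each of its nodes. It has exactly one fail leaf, whose weight $2^{-b(n)}$ is the smallest in $\mathcal S_n$. Moreover $\sum_{z\in\mathcal S_n}|z|W(z)\le C2^{a(n)}$.

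The long computations take place at weight (3), exponentially far from both extremes. Near the extremes, only a short counter remains. Appendix A gives the sums.

## 6 AN EXPLICIT TWO-LABEL SYSTEM

**Stacks and tags.** Call the scanned letter the *control*. The letters on its two sides form two stacks, with the nearest letters on top. Number the letters $0,\dots,g-1$. Give the stack $d_1d_2\cdots d_h$, read from the top, the code

$$\sum_{i=1}^h2d_i(2g)^{-i}\in[0,1].$$

Pushing $d$ acts by $x\mapsto(x+2d)/(2g)$, and popping $d$ acts by the inverse map. Popping an incorrect letter gives a number at distance at least one from $[0,1]$. A move changes each stack by at most one letter and never pops an empty stack.

The *tag* of a tree edge records the parent's depth parity and control, the exit, the move, and any popped letter. We allow all of the finitely many possible records. Add an edge tagged $\mathrm{start}$ from a dummy vertex to the root. The dummy has odd parity, empty stacks, and its own control.

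A tag $T$ determines the control $c_j$ and the *port* $s_j$ at the endpoint of parity $j$. The port is $\mathrm{in}$ at the child and the name of the exit at the parent. The tag also determines an affine map $\Phi_T$ from the parent's pair of codes to the child's. Let $\pi_c$ be the law on the ports of control $c$ under which each exit is $\lambda$ times as likely as $\mathrm{in}$. The dummy has a single port.

**The source.** An atom is $X=(T,R,K_0,K_1,J)$. The last three coordinates are signs, and we put $M=K_0K_1$. In $R=(R_0,R_1)$, each $R_j\in\{0,1\}^2$ has one coin for each stack at endpoint $j$.

If the two versions of a stack differ by a top letter $d$, call the coin of the taller version *upper* and the other *lower*. For an unchanged stack, the coin in $R_1$ is upper. Consider the laws satisfying these conditions:

- (S1) The three signs are jointly uniform and independent of $(T,R)$.
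- (S2) Given $(c_j,R_j)$, the port $s_j$ has law $\pi_{c_j}$, for $j=0,1$.
- (S3) Given $T$ and a lower coin $r$, the corresponding upper coin has mean $(r+2d)/(2g)$. It equals $r$ if the stack is unchanged.
- (S4) $R_0=(0,0)$ whenever $c_0$ is the initial control.

These are homogeneous rational linear equations in the masses. They define a polytope of laws, which is nonempty by Appendix B.1. Let $\mu$ be the average of its vertices. Every law in the polytope is supported inside the support of $\mu$.

**The local losses.** Write $j'=1-j$. For each tag $t$, let $K_j^t$ equal $K_j$ if $T=t$ and $J$ otherwise. Include the following losses for both values of $j$, both stacks, and all tags $t$.

| | Loss | Purpose |
|---|---|---|
| (L1) | $I(Y_j;s_j\mid c_j,R_j,K_j)$ | ports agree |
| (L2) | $I(Y_j;K_{j'},J\mid T,R,K_j)$ | signs are private |
| (L3) | $I(Y_{j'};X\mid T,M,Y_j)$ | the labels agree |
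| (L4) | $I(Y_{j'};T\mid K_{j'}^t,c_j,s_j,Y_j)$ | tags are not mixed |
| (L5) | $I(Y_0;\text{upper coin}\mid T,\text{lower coin})$ | moves are correct |
| (L6) | $I(Y_j;K_j\mathbf 1\{c_j\text{ fails}\}\mid c_j)$ | failure is charged |

In each entry, the encoder consists of the source variables after the bar. The view adds the source variables before the bar.

**The target.** Let $p_*=\mu(T=\mathrm{start})$. Add two *probe* atoms $+$ and $-$, each of mass $p_*/2$, and renormalize. All views and encoders above take one new common value on the probes.

Add three views for $Y_0$, without side information. The first equals its encoder and distinguishes all atoms except the two probes. The other two have as encoder the indicator of the union of the probes and the start event, and they are constant off this union. On the union, one distinguishes probes from start atoms. The other reports the sign of a probe, and reports $-K_0$ on a start atom.

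The views together determine the atom. The probe pair is the only nontrivial cell of $Z$.

## 7 LIMITATIONS

The classification of exponents is complete, but the classification of moduli is not. For two labels, space $o(\log(1/u))$ is sufficient and time polynomial in $1/u$ is necessary. For an unknown source, the only computability restriction we prove is lower semicomputability.

The source size, the number of views, and the number of variables in Theorem 2 depend on the machine. We have not minimized them, and we make no claim about typical sources. The results rest on the written proofs, which have not been machine-checked.

## A PROOF OF THE TREE BOUNDS

### A.1 Two weighted sums

A repeated configuration would produce an infinite path with bounded configuration lengths. The only infinite path visits every stage and stores its number. So there are no repetitions.

Let $\mathcal T_n$ consist of the first $n$ stages and their countdowns. For fixed $\kappa\ge1$ and $p\in\{1/2,1\}$, we claim that

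$$\sum_{z\in\mathcal T_n}\kappa^{|z|}W(z)\le C2^{a(n)},\qquad\sum_{z\in\mathcal T_n}\kappa^{|z|}W(z)^{-p}\le C2^{pb(n)}.\tag{A1}$$

The nodes of stage $i$ before its countdown lie on at most two paths and have length $o(i)$. Without repetitions, their sum of $\kappa^{|z|}$ is $2^{o(i)}$. Their weights are within a factor two of (3). They therefore contribute at most $2^{a(i)-i/2+o(i)}$ and $2^{pb(i)-pi/2+o(i)}$ to the two sums. Since $a$ and $b$ are nondecreasing, the totals over $i\le n$ satisfy (A1).

A countdown round with counter $k$ uses space $O(\log(k+2))$, so its sum of $\kappa^{|z|}$ is $(k+2)^{O(1)}$. In a doubling countdown, this round has weight of order $2^{a(i)-k}$. The whole countdown thus adds $O(2^{a(i)})$ to the first sum. Its weights are at least (3), so it adds at most $2^{pb(i)-pi/2+o(i)}$ to the second.

Symmetrically, a halving countdown adds $O(2^{pb(i)})$ to the second sum and at most $2^{a(i)-i/2+o(i)}$ to the first. The values $a(i)$ for $i\in A$ are distinct, as are the values $b(i)$ for $i\notin A$. The remaining sums are therefore geometric, which proves (A1).

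For Lemma 6(i), we may replace $n$ by the largest element of $A$ not exceeding it. Start at the root and keep both children at each choice. At forks before stage $n$, take the exit toward the next stage. At stage $n$, take the countdown. The resulting subtree has one stop leaf, of weight $2^{a(n)}$. Divide (4) by $(\lambda_zW(z))^p$ and sum over this subtree. The internal terms telescope, and (A1) bounds the errors and the fail leaves.

For (ii), keep both children at each fork. Continue to the next stage at choices before stage $n$, and take the countdown at stage $n$. The weight bound follows from (3), and the sum bound from (A1). ∎

### A.2 Reduction of Theorems 1 and 2

Let $f(n)=-\log_2\omega(2^{-n})$. Its increments lie in $[0,1]$. Let $\hat f$ be the computed approximation, and put $n\in A$ exactly when $a(n-1)<\hat f(n)$.

At a step with $n\in A$, the difference $a-f$ does not decrease, and it ends below a fixed constant. At any other step it does not increase, and it ends above a fixed constant. Hence $a=f+O(1)$. The set $A$ is decidable in space $o(n)$, and removing $1$ changes $a$ by at most one.

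Let $(\delta,\Delta)$ denote the losses in (1), or the pair $(h(\Sigma),h(\tau))$ with $h(\Omega)\le1$. It suffices to prove the following two estimates.

- **Upper estimate.** Always $\Delta\le C2^{-a(n)}+C2^{b(n)}\delta$. This is trivial when $a(n)=0$.
- **Witnesses.** For $n\notin A$, some feasible point has $\Delta\ge c2^{-a(n)}$ and $\delta\le C2^{-b(n)}\Delta$.

For $n\in A$, the witness for the last earlier integer outside $A$ satisfies the same two inequalities. By concavity, the modulus at $2^{-n}$ then has order $2^{-a(n)}$ for every $n$. Monotonicity covers the remaining budgets.

## B PROOF OF THE TWO-LABEL THEOREM

### B.1 Witnesses

First omit the probes. Pick $z\in\mathcal S_n$ with probability $W(z)/W_*$, where $W_*=\sum_{\mathcal S_n}W\le C2^{a(n)}$. Take the edge entering $z$, and let $T$ be its tag. Independently for each stack, draw the lower coin with mean equal to its code, and draw the upper coin by (S3). Draw the signs uniformly. Set

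$$Y_j=(\text{the endpoint of parity }j,\ K_j).$$

Given the edge, $R_j$ consists of independent coins whose means are the codes at endpoint $j$. Given that endpoint, the port has law $\pi_{c_j}$. The resulting source law $\nu$ therefore satisfies (S1)–(S4).

Let $\gamma$ be the smallest positive mass of $\mu$, so that $\gamma\nu\le\mu$. Use the construction above with probability $\gamma$. Otherwise set both labels to a new symbol and draw $X$ from $(\mu-\gamma\nu)/(1-\gamma)$. This law also satisfies (S1)–(S4), and the overall source is $\mu$.

Every label value induces the prescribed conditional laws in (L1), (L2), and (L5), so those losses vanish. Loss (L3) vanishes because $(T,M,Y_j)$ determines $Y_{j'}$. For (L4), either $(Y_j,s_j)$ determines $T$, or both labels are the new symbol. In (L6), only the edge entering the fail leaf contributes.

On the probes, give the labels and the probe sign the same joint masses as the labels and $K_0$ on the start event. The three extra losses vanish. We obtain

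$$\Delta=\frac{\gamma\log2}{(1+p_*)W_*}\ge c2^{-a(n)},\qquad\delta=2^{-b(n)}\Delta.$$

### B.2 Removing the probes

Now take arbitrary finite labels. For a value $y$ of $Y_0$, let $m$ and $m'$ be its joint masses with the probes and with the start event. Let $d$ and $d'$ be the corresponding signed masses, using the probe sign and $K_0$. Pinsker's inequality for the last two views, and the $\chi^2$ bound for the target, give

$$\sum_y\frac{(m-m')^2+(d-d')^2}{m+m'}\le2\delta,\qquad\Delta\le\sum_y\frac{d^2}m.$$

Terms with zero denominator are zero. If $m<m'/2$, then $d^2/m\le m\le3(m-m')^2/(m+m')$. Otherwise $d^2/m\le6d'^2/m'+6(d-d')^2/(m+m')$.

Condition from now on on the non-probe atoms. This restores the source $\mu$ and at most doubles each loss, a factor we absorb into $\delta$. With $\theta_j=\mathbb E[K_j\mid Y_j,T]$, we have shown that

$$\Delta\le6\,\|\theta_0\mathbf 1\{T=\mathrm{start}\}\|_2^2+C\delta.\tag{B1}$$

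### B.3 Private signs prevent mixing

Write $f\approx f'$ when $\|f-f'\|_2\le C\sqrt\delta$. We use two standard inequalities for $|f|\le1$:

$$\big\|\mathbb E[f(U)\mid V,V']-\mathbb E[f(U)\mid V']\big\|_2^2\le2I(U;V\mid V'),\tag{B2}$$

$$\big|\|f\|_{L^2(P)}-\|f\|_{L^2(Q)}\big|\le\|\sqrt P-\sqrt Q\|_{\ell^2}\le\sqrt{D(P\|Q)}.\tag{B3}$$

By (S1) and (L2),

$$I(K_{j'},J;\,Y_j,T,R,K_j)\le\delta,\tag{B4}$$

and the same holds with $M$ in place of $K_{j'}$. The chain rule and (L3) give $I(R,K_j,J;\,M,Y_{j'}\mid T,Y_j)\le2\delta$. So if $f$ is $K_j$, $J$, or a coordinate of $R$, then

$$\mathbb E[f\mid Y_j,T]\approx\mathbb E[f\mid Y_0,Y_1,T]\approx\mathbb E[f\mid Y_0,Y_1,T,M].\tag{B5}$$

Since $K_1=MK_0$, it follows that $|\theta_0|\approx|\theta_1|$. Equations (B4) and (B5) also give $\mathbb E[J\mid Y_0,Y_1,T]\approx0$.

Fix $j$ and put $V=(Y_j,c_j,s_j)$. Let $T'$ be a fresh sample from the law of $T$ given $V$. We claim that

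$$\theta_j\mathbf 1\{T'\ne T\}\approx0.\tag{B6}$$

Fix a tag $t$. The sign $K_{j'}^t$ is independent of $T$, so (B4) gives $I(T;K_{j'}^t\mid V)\le I(K_{j'}^t;T,Y_j)\le\delta$. Adding (L4) yields

$$I(T;\,K_{j'}^t,Y_{j'}\mid V)\le2\delta.\tag{B7}$$

Let $\psi=\mathbb E[K_{j'}^t\mid V,Y_{j'}]$. By (B2), (B7), and (B5),

$$\psi\approx\mathbb E[K_{j'}^t\mid Y_0,Y_1,T]\approx\theta_{j'}\mathbf 1\{T=t\}.$$

In particular $\psi\mathbf 1\{T\ne t\}\approx0$. By (B7), the divergence of the law of $(V,Y_{j'},T)$ from that of $(V,Y_{j'},T')$ is at most $2\delta$. Thus (B3) gives $\psi\mathbf 1\{T'\ne t\}\approx0$, and hence $\theta_{j'}\mathbf 1\{T=t,\,T'\ne t\}\approx0$. Sum over $t$ and use $|\theta_j|\approx|\theta_{j'}|$. This proves (B6).

### B.4 Posteriors follow the machine

Define

$$\sigma_j=\mathbb E[K_j\mid Y_j,c_j],\qquad x_j=\mathbb E[R_j\mid Y_j,c_j]\in[0,1]^2.$$

By (S1), (S2), and (L1),

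$$I(s_j;\,Y_j,R_j,K_j\mid c_j)\le\delta.\tag{B8}$$

Therefore $\sigma_j\approx\mathbb E[K_j\mid V]$ and $x_j\approx\mathbb E[R_j\mid V]$.

Let $\theta_j'$ be $\theta_j$ evaluated at $(Y_j,T')$. Then $|\theta_j-\theta_j'|\le(|\theta_j|+|\theta_j'|)\mathbf 1\{T'\ne T\}$. The tags $T,T'$ are exchangeable given $V$, so (B6) gives $\theta_j\approx\theta_j'$. Averaging over $T'$ yields

$$\theta_j\approx\sigma_j,\qquad|\sigma_0|\approx|\sigma_1|.\tag{B9}$$

Similarly, each coordinate of $\mathbb E[R_j\mid Y_j,T]-\mathbb E[R_j\mid V]$ is at most $P(T'\ne T\mid V,T)$ in absolute value. Using (B6) again,

$$\sigma_j\big(\mathbb E[R_j\mid Y_j,T]-x_j\big)\approx0.$$

By (L5) and (B2), the means of the coins given $(Y_0,T)$ satisfy the affine relations in (S3), up to $\approx$. By (B5), we may condition the coins of $R_1$ on $(Y_1,T)$ instead.

Let $e$ be the sup-norm distance between $x_{\rm child}$ and $\Phi_T(x_{\rm parent})$, where $T$ specifies which parity is the parent. All these quantities are bounded, and $\Phi_T$ is $2g$-Lipschitz. Combining the preceding estimates gives

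$$\sigma_je\approx0\qquad(j=0,1).\tag{B10}$$

### B.5 The tree inequality

For a node $z$, let $x^k(z)$ and $h_k(z)$ be the code and height of stack $k$. Put $\eta_z=(8g^2)^{-|z|}$, and define radii by

$$\rho_{\rm root}=0,\qquad\rho_{z'}=\rho_z+\eta_z(2g)^{|z|}\quad\text{for each child }z'\text{ of }z.$$

Configurations do not repeat along a path, so $\rho_z\le\sum_{\ell\ge1}g^\ell(4g)^{-\ell}=1/3$.

Suppose $z$ has parity $j$. Let $\mathcal A_z$ be the event that $c_j$ is the control of $z$ and

$$|x_j^k-x^k(z)|\le\rho_z(2g)^{-h_k(z)}\qquad(k=1,2).$$

This event depends only on $(Y_j,c_j)$. Set $N(z)=\|\sigma_j\mathbf 1_{\mathcal A_z}\mathbf 1\{s_j=\mathrm{in}\}\|_2$.

Fix an exit $o$ of $z$. By (B8), the law of $(Y_j,c_j,s_j)$ has divergence at most $\delta$ from the law in which $s_j$ is redrawn from $\pi_{c_j}$. Two applications of (B3) give

$$\sqrt{\lambda_z}\,N(z)\le\|\sigma_j\mathbf 1_{\mathcal A_z}\mathbf 1\{s_j=o\}\|_2+C\sqrt\delta.\tag{B11}$$

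Suppose that $\mathcal A_z$ holds, $s_j=o$, and $e\le\eta_z$. The move recorded in $T$ leads to a child $z'$ at $o$. If this move pops stack $k$, then $h_k(z)\ge1$. The $k$th coordinate of $\Phi_T(x(z))$ is then within $\rho_z+\eta_z<1$ of $x_{j'}^k\in[0,1]$. So $T$ records the correct popped letter.

Consequently $c_{j'}$ is the control of $z'$, and $\Phi_T(x(z))=x(z')$. On stack $k$, the map $\Phi_T$ has slope $(2g)^{h_k(z)-h_k(z')}$. Since $h_k(z')\le|z|$,

$$|x_{j'}^k-x^k(z')|\le\rho_z(2g)^{-h_k(z')}+\eta_z\le\rho_{z'}(2g)^{-h_k(z')}.$$

Thus $\mathcal A_{z'}$ holds and $s_{j'}=\mathrm{in}$.

By (B10), $\|\sigma_j\mathbf 1\{e>\eta_z\}\|_2\le C\sqrt\delta/\eta_z$. Together with (B9) and (B11), this gives

$$\sqrt{\lambda_z}\,N(z)\le\sum_{z'\text{ at }o}N(z')+C(8g^2)^{|z|}\sqrt\delta.$$

Always $N\le1$. At fail leaves, (L6) and (B2) give $N\le C\sqrt\delta$. Lemma 6(i), with $p=1/2$, yields

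$$N(\mathrm{root})\le2^{-a(n)/2}+C2^{b(n)/2}\sqrt\delta.$$

By (S4), the start event lies in $\mathcal A_{\rm root}\cap\{s_0=\mathrm{in}\}$. Equations (B1) and (B9) now give $\Delta\le C2^{-a(n)}+C2^{b(n)}\delta$. With A.2 and B.1, this proves Theorem 1. ∎

## C PROOF OF THE UNKNOWN-SOURCE THEOREM

### C.1 The implication

Write a configuration as $w_0\cdots w_{\ell-1}$, padded on both sides by blanks $\square$. A machine step applies a map $\varphi$ on three consecutive letters at every position. The first letter determines the exits and their maps.

Represent an exit by a *rule*, consisting of that first letter, an integer $m$, and maps $\varphi_1,\dots,\varphi_k$. Take $(m,k)=(2,1)$ for double. Take $(1,2)$ for choose, and also for halve with $\varphi_1=\varphi_2$. Take $(1,1)$ otherwise.

For $i\in\mathbb Z/4$ and each column $r\in\mathbb Z/3$, introduce a frame $U_i^r$ and edge variables $E_i^r(\mathsf{ab})$, one for each pair of letters or blanks. For each rule and each $r$, introduce a mask $C_i$. Its input columns are $r+1,\dots,r+m$, and its output columns are the next $k$. Superscripts in and out denote the corresponding tuples. Let $B_i$ collect all variables with subscript $i$.

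The set $\Sigma$ contains every instance of the following statements.

1. $(U_{i-1}^r,U_i^r)\to E_i^r(\mathsf{ab})$, $\ E_i^r(\mathsf a\square)\to U_i^r$, and $E_i^r(\square\mathsf a)\to U_{i-1}^r$.
2. $U_i^r\perp(U_i^{r+1},B_{i-2},B_{i-1})$ and $C_i\perp(U_i^{\rm in},B_{i-2},B_{i-1})$.
3. For $l\le k$ and each $\mathsf{abcd}$ whose nonblank letters are consecutive,
$$\big(C_{i-1},C_i,E_{i-1}^{\rm in}(\mathsf{ab}),E_i^{\rm in}(\mathsf{bc}),E_{i+1}^{\rm in}(\mathsf{cd})\big)\to E_i^{{\rm out}(l)}\big(\varphi_l(\mathsf{abc})\varphi_l(\mathsf{bcd})\big).$$
4. $(U_0^{\rm out},C_0,E_0^{\rm in}(\square\mathsf a))\to U_0^{\rm in}$, where $\mathsf a$ is the rule's first letter.
5. $E_0^r(\square\mathsf f)\to U_0^r$ for each failing letter $\mathsf f$.

The conclusion $\tau$ is $(E_0^0(\square\mathsf s),E_1^0(\mathsf s\square))\to U_0^0$, where $\mathsf s$ is the initial letter.

### C.2 The upper estimate

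Take any finite law, and put $\delta=h(\Sigma)$. Construct a second-order Markov chain $(B_i)_{i\ge-4}$ in which every three consecutive blocks have the law of their residues modulo four. Each statement involves at most three consecutive blocks, so each of its copies costs at most $\delta$.

For a configuration $w$ of length $\ell$, put

$$E^r=\big(E_i^r(w_{i-1}w_i)\big)_{0\le i\le\ell},\qquad N^r(w)=H(U_0^r\mid E^r),\qquad N=\sum_rN^r.$$

Fix a rule that applies to $w$, and fix its columns. Let $D$ consist of $C_{-1},\dots,C_{\ell+1}$ and the input frames at sites $-2$, $\ell+1$, and $\ell+2$.

List the input frames at sites $-2,\dots,\ell+2$ and these masks by increasing site. Within a site, put the later input column first and the mask last. By statement 2 and the Markov property, each entry has mutual information at most $\delta$ with its predecessors. The total correlation of the list is therefore $O(\ell\delta)$.

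Total correlation does not increase when entries are merged or parts of entries are discarded. Adjoining $E^r$ to the frames of column $r$ at sites $-1,\dots,\ell$ adds only $O(\ell\delta)$, by statement 1. So $D$ and the input pairs $(U_0^r,E^r)$ have total correlation $O(\ell\delta)$. Subadditivity of $H(E^{\rm in},D)$ gives

$$\sum_{r\in\rm in}N^r(w)\le H(U_0^{\rm in}\mid E^{\rm in},D)+O(\ell\delta).$$

From $(E^{\rm in},D)$, statement 1 recovers the input frames at $-1$ and $\ell$. It then recovers the blank input edges at $-1$, $\ell+1$, and $\ell+2$. Statement 3 recovers the output edges at $0,\dots,\ell+1$ for each word $\varphi_lw$. The total conditional entropy spent is $O(\ell\delta)$. Using statement 4,

$$H(U_0^{\rm in}\mid E^{\rm in},D)\le\delta+H(U_0^{\rm out}\mid E^{\rm in},D)\le\sum_lN^{{\rm out}(l)}(\varphi_lw)+O(\ell\delta).$$

Summing over the three choices of columns gives $mN(w)\le\sum_lN(\varphi_lw)+O(\ell\delta)$. This is (4) with $p=1$ and $\varepsilon=C\delta$.

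Also $N\le3h(\Omega)$ everywhere, $N\le3\delta$ at fail leaves, and $h(\tau)\le N(\mathrm{root})$. Lemma 6(i) yields

$$h(\tau)\le3\cdot2^{-a(n)}h(\Omega)+C2^{b(n)}h(\Sigma).$$

This inequality passes to the closed cone.

### C.3 Binary linear witnesses

Place $2^{b(n)}W(z)$ tokens at each node $z\in\mathcal S_n$. This number is an integer. Let $w^t$ be the configuration of token $t$.

For each rule, choose an injection $(t,j)\mapsto(t',l)$ with $w^{t'}=\varphi_lw^t$. Here $t$ ranges over the tokens with the rule's first letter, $j\le m$, and $l\le k$. The weights allow us to do this by sending the tokens at each node to those at the appropriate child.

Let $\mathcal V$ be the binary vector space with basis $e_{t,p}$, $0\le p<|w^t|$. Put $e_{t,p}=0$ for other $p$, and define

$$L_{\mathsf{ab}}=\operatorname{span}\{(e_{t,p-1},e_{t,p}):w^t_{p-1}w^t_p=\mathsf{ab}\}.$$

For each rule, define $\Psi_0,\Psi_1:\mathcal V^m\to\mathcal V^k$ on basis vectors. When $(t,j)\mapsto(t',l)$, set $\Psi_0e^{(j)}_{t,p}=e^{(l)}_{t',p}$. If $p$ is the last position of $t$, also set $\Psi_1e^{(j)}_{t,p}=e^{(l)}_{t',p+1}$. All other values are zero. A word grows by at most one letter, so

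$$\Psi_0e^{(j)}_{t,p}+\Psi_1e^{(j)}_{t,p-1}=e^{(l)}_{t',p}\qquad\text{for all }p\in\mathbb Z.\tag{C1}$$

Take the twelve frames independent and uniform on $\mathcal V$, and set

$$E_i^r(\mathsf{ab})=(U_{i-1}^r,U_i^r)\bmod L_{\mathsf{ab}},\qquad C_i=U_i^{\rm out}-\Psi_0U_i^{\rm in}-\Psi_1U_{i-1}^{\rm in}.$$

Statement 1 is immediate. Statement 2 holds because $B_{i-2}$ and $B_{i-1}$ use no frame at site $i$, and $C_i$ contains the fresh summand $U_i^{\rm out}$. A dependency between linear variables holds when vanishing of its left side forces vanishing of its right side.

For statement 3, suppose the three input edge variables vanish. Expand each consecutive pair of frames in the generators of its subspace. Two pairs sharing a nonblank letter have equal coefficients at the shared position. Nonblank letters are consecutive both in $\mathsf{abcd}$ and in every token. Each input column is therefore a sum of vectors $(e_{t,p-2},\dots,e_{t,p+1})$ over occurrences of $\mathsf{abcd}$. If the two masks also vanish, (C1) places each output pair in the required subspace.

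For statement 4, vanishing of the edge variables gives $U_{-1}^{\rm in}=0$. It also places $U_0^{\rm in}$ in the span of the first cells of tokens to which the rule applies. The map $\Psi_0$ is injective on that span.

Only statement 5 fails, by one bit in each column. Thus

$$h(\Sigma)=3\log2,\qquad h(\tau)=2^{b(n)}\log2,\qquad h(\Omega)=12\log2\cdot\dim\mathcal V\le C2^n.$$

Dividing by $h(\Omega)$ gives the witness required in A.2. This proves Theorem 2. ∎

## D EXPONENTS AND COMPUTATION

### D.1 Proof of Theorem 3

Let $\omega$ be a nonzero modulus $F$ or $G$. For positive rational $u$ and $y$, the inequality $\omega(u)>y$ holds exactly when some finite rational law has target above $y$ and satisfies the budget constraints strictly. To see this, scale a feasible point down slightly and then approximate it. These strict inequalities are semidecidable.

We can therefore list, without repetition, the integer pairs $(n,k)$ with $n\ge1$, $0\le k\le2n$, and $\omega(2^{-n})>2^{-k}$. Since $\omega(1)u\le\omega(u)\le\omega(1)$, the least listed $k$ is $-\log_2\omega(2^{-n})+O(1)$ for all large $n$. Each $n$ appears finitely often. The listed ratios $k/n$ thus have lower limit $\alpha$.

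If $\omega(u)\le2^Ku^\alpha$ for an integer $K$, then every listed pair has $(k+K)/n>\alpha$. In that case $\alpha$ is the infimum of a computable sequence.

Conversely, let $\alpha=\liminf_kr_k$, with the terms clipped to $[0,1]$. Run a program that lists these terms, at most one per step. Let $r(n)$ be the last term listed within $\lfloor\log_2\log_2n\rfloor$ steps, or zero if there is none. For $n\ge2$, put

$$n\in A\iff a(n-1)<r(n)n+\lfloor\log_2n\rfloor.\tag{D1}$$

This set is infinite and decidable in space $O(\log n)$.

Suppose $r(n)\ge\beta$ for all $n>n_0$, where $0\le\beta\le1$. Induction gives

$$a(n)-\beta n\ge\min\{0,\ a(n_0)-\beta n_0\}.\tag{D2}$$

Hence $\liminf a(n)/n\ge\alpha$. Each $r_k$ is the value of $r$ throughout some interval $[m,m^2)$, with $m\to\infty$ as $k\to\infty$. On that interval, $a(n)\le\max\{m,\ r_kn+\log_2n+1\}$. Taking $n=m^2-1$ gives the reverse inequality.

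Appendices A–C provide moduli of order $2^{-a(n)}$ at $2^{-n}$. They have exponent $\alpha$ and vanish at $0^+$. If $\alpha$ is the infimum of a computable sequence, use its running minima. Then (D2) applies with $\beta=\alpha$, so the exponent is attained. ∎

### D.2 Proof of Proposition 4

For a source law $q$, put $\phi_i(q)=H_q(X_i\mid Z_i)$ and $\phi(q)=H_q(X\mid Z)$. These functions are concave and have modulus of continuity $O(t\log(1/t))$.

Let $p_0$, $p_1$, and $p$ be the posteriors of $X$ given $Y_0$, given $Y_1$, and given both. Every local loss has the form $\phi_i(\mu)-\mathbb E\phi_i(p_j)$ or $\mathbb E\phi_i(p_j)-\mathbb E\phi_i(p)$. Also $\Delta=\phi(\mu)-\mathbb E\phi(p_0)$.

Consider random triples $(q_0,q_1,q)$ of source laws with denominator $m$, subject to

$$\mathbb Eq=\mu,\qquad\big\|\mathbb E[q\mid q_j]-q_j\big\|_\infty\le1/m.$$

Evaluate the same loss formulas on these triples. After clearing the conditional probabilities, maximizing the target under a local budget is a linear program of size polynomial in $m$. Call its value $L$, and round its coefficients to accuracy $1/m$.

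Any labels give such a triple: round $p_0$ and $p_1$, and replace $p$ by a random neighboring grid point with mean $p$. Conversely, a triple gives labels $Y_j=q_j$ when $X$ is drawn from $q$. Their joint posterior is an average of $q$. By concavity, this averaging can only reduce the local losses. With $\eta=O(m^{-1}\log m)$, we obtain

$$F(u)-\eta\le L(u+\eta)\le F(u+2\eta)+\eta\le(1+2\eta/u)F(u)+\eta.$$

Choose $m$ polynomial in $1/u$ and $1/\varepsilon$. ∎

### D.3 Proof of Corollary 5

By Proposition 4, the condition $F(0^+)=0$ is $\Pi^0_2$. By D.1, a violation of $\omega(2^{-n})\le C2^{-\beta n}$ is semidecidable for rational $C$ and $\beta$. Existence of a linear bound and existence of a positive exponent are therefore $\Sigma^0_2$.

Both constructions are effective from a program for $A$. Deciding whether a program prints infinitely often is $\Pi^0_2$-complete. Given such a program, let $A$ consist of the numbers $2^t$ for which it prints at step $t\ge1$. Then $F(0^+)=0$ exactly when it prints infinitely often.

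Next apply (D1), with $r_t=0$ if the program prints at step $t$ and $r_t=1$ otherwise. If it prints finitely often, (D2) gives a linear bound in both models. If it prints infinitely often, both exponents are zero. This proves the remaining hardness statements. ∎
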